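# Post-Shock Repairs of Emphatic Temporal-Difference Learning: Sharp Tail Exponents under Constant Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized emphatic TD (RETD) can make the top Lyapunov exponent of constant-stepsize emphatic TD (ETD) negative by correcting each trace shock after it occurs. We determine how much such a repair can do for large errors. We consider finite tasks in which the follow-on trace can grow geometrically, the target transitions have a single cyclic class, the features are generic, and some reward in that class is noisy. For every finite-dimensional linear repair that keeps the immediate ETD update and has a negative exponent, the long-run probability of a prediction error above $x$ is $\exp\{-(2+o(1))\sqrt{J\log x}\}$. The explicit constant $J$ depends only on the transition kernel, the two policies, and the discount. Consequently, no moment of positive order stays bounded, and the Polyak average is almost surely unbounded. This applies to both certified RETD examples once arbitrarily small reward noise is added. A fixed latency of $m$ steps only replaces $J$ by $mJ$. In contrast, holding the parameter fixed while the trace is large gives moment contraction of any order below the tail index of the trace, for full-rank features, a high enough gate, and a small enough stepsize.

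**Keywords:** emphatic temporal-difference learning, constant stepsize, lower bounds, large deviations, random matrix products

## 1 Introduction

A stable learning algorithm should forget its initial condition, and its error should rarely be large. ETD has a stable expected update (Sutton et al., 2016) and converges with suitable diminishing stepsizes (Yu, 2015). Chen et al. (2026) showed that it can fail to forget at a constant stepsize even when its mean map contracts. Their algorithm, RETD, stores each emphatic shock in a leaky scalar and feeds it back later. They certify a negative Lyapunov exponent for RETD on a two-state task and on Baird's counterexample.

Large errors are less well understood. Chen et al. obtain moment bounds from the theorem of Durmus et al. (2021a), under drift and growth conditions whose constants they report as unavailable for their two examples. This leaves open whether a better analysis, a better regularizer, or a richer repair could give moment bounds when the trace grows geometrically.

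We show that none of these can. The logarithm of the trace behaves like a queue, and during one excursion the logarithm of the error grows by the area under that queue. A correction of bounded gain that arrives after the shock changes this growth only at lower order.

We make three contributions. The first two assume a finite task with a geometrically growing trace, one cyclic class of target transitions, nondegenerate features, and some reward noise (Assumptions 1–3).

*(1)* We find the exact tail exponent. Every linear post-shock repair with a negative Lyapunov exponent, including ETD and RETD, satisfies
$$
\mathbb P(\text{error at time }t>x)=\exp\{-(2+o(1))\sqrt{J\log x}\}
$$
as $x\to\infty$, uniformly over $t\ge B\sqrt{\log x}$ for a suitable constant $B$. The constant $J$ does not depend on the stepsize, the regularizer, or the number of auxiliary states. The largest error in $T$ steps is almost surely $\exp\{(1+o(1))(\log T)^2/(4J)\}$. The lower bound on the tail extends to the largest error ever made by a nonlinear Lipschitz repair, even with polynomially diminishing stepsizes.

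*(2)* We determine the value of delay. If a linear repair with a negative exponent passes each signal to the parameter after $m$ steps, the same laws hold with $mJ$ in place of $J$. No fixed latency gives a bounded moment.

*(3)* We show that a trace-dependent latency removes the obstruction. Let $\kappa$ be the tail index of the trace. On any finite ergodic task with full-rank features, gated ETD contracts in $L^p$ for each $p<\kappa$, provided the gate is high enough and the stepsize small enough. Under Assumptions 1–3, its stored update sum is unbounded in $L^\kappa$.

Section 2 defines the model and $J$. Section 3 defines repairs and proves the amplification estimate. Section 4 proves the tail law, Section 5 treats gated ETD, and Section 6 applies the results to the certified examples. Related work and limitations follow.

## 2 Preliminaries and a Two-State Calculation

### 2.1 Off-Policy Linear Prediction

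Let $P$ be the transition kernel, $\pi$ the target policy, and $\mu$ the behavior policy. Write $\xi_t=(S_t,A_t,S_{t+1})$ and $\rho_t=\pi(A_t\mid S_t)/\mu(A_t\mid S_t)$.

**Assumption 1 (Finite model).** The state and action spaces are finite, the behavior chain is irreducible and aperiodic, $\mu$ covers $\pi$, and $\gamma\in(0,1)$. Rewards are bounded. Given all transitions they are independent, and the law of $R_{t+1}$ depends only on $\xi_t$.

Let $\Phi$ have rows $\phi(s)^\top$. Put $\phi_t=\phi(S_t)$, $\psi_t=\phi_t-\gamma\phi_{t+1}$, and
$$
F_0=1,\qquad F_{t+1}=1+\gamma\rho_tF_t,\qquad X_t=F_t\rho_t,
$$
$$
\delta_t=R_{t+1}-\psi_t^\top\theta_t,\qquad g_t=X_t\delta_t .
$$
ETD is the recursion $\theta_{t+1}=\theta_t+\alpha g_t\phi_t$. Initial parameters are deterministic, and $\mathcal F_t$ is the history up to the arrival in $S_t$. Since $\mathbb E[\rho_t\mid\mathcal F_t]=1$, we have $\mathbb EF_t\le(1-\gamma)^{-1}$.

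Let $d_\mu$ be the behavior stationary distribution. Let $P_\pi$, $r_\pi$, and $v_\pi$ be the target transition matrix, mean reward, and value. The emphatic mean system is
$$
f=(I-\gamma P_\pi^\top)^{-1}d_\mu,\qquad A=\Phi^\top\operatorname{diag}(f)(I-\gamma P_\pi)\Phi,\qquad b=\Phi^\top\operatorname{diag}(f)r_\pi .
$$
If $\Phi$ has full column rank, then $\operatorname{Sym}(A)=(A+A^\top)/2$ is positive definite (Sutton et al., 2016), and we write $\theta_E=A^{-1}b$.

The word *stationary* refers to the two-sided stationary transition sequence with $F_t=1+\sum_{k\ge1}\prod_{i=1}^k\gamma\rho_{t-i}$. The letter $C$ denotes a finite constant that may change from line to line.

### 2.2 Two Exponents of the Trace

Call a transition *active* if it has positive behavior probability and positive ratio. Let $\rho_{\min}$ be the smallest positive ratio. Put $W_t=\log F_t$ and $\ell_t=\log(\gamma\rho_t)\in[-\infty,\infty)$. For $q\ge0$, define
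$$
K_q(s,s')=\sum_{a:\,\pi(a\mid s)>0}\mu(a\mid s)P(s'\mid s,a)\{\gamma\rho(s,a)\}^q,
\qquad \Lambda(q)=\log\operatorname{spr}(K_q),
$$
where $\operatorname{spr}$ is the spectral radius.

**Assumption 2 (Amplifying trace).** Exactly one strongly connected component $\mathcal C$ of the graph of active transitions contains a cycle. The product of $\gamma\rho$ around some cycle exceeds one.

The first condition holds whenever $P_\pi$ is irreducible. Under Assumption 2, $e^{\Lambda(q)}$ is the Perron root of the $\mathcal C$-block of $K_q$, so $\Lambda$ is smooth and convex. We have $\Lambda(0)\le0$. Also $\Lambda(1)=\log\gamma$, because $K_1=\gamma P_\pi$, and the amplifying cycle forces $\Lambda(q)\to\infty$. Thus $\Lambda$ has a unique positive root $\kappa>1$, the tail index of the trace, and is negative on $(0,\kappa)$. Define
$$
J=-\int_0^\kappa\Lambda(q)\,dq>0. \tag{1}
$$

### 2.3 The Two-State Task

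In the two-state task of Chen et al. (2026), the target action has behavior probability $0.3$ and $\gamma\rho=3$. During a run of target actions, $F_k=(3^{k+1}-1)/2$, and ETD with $\alpha=0.1$ multiplies the error by $1-2F_k/15$ for $k\ge1$. A run of length $n$ has probability of order $0.3^n$ and multiplies the magnitude of the error by $3^{n^2/2+O(n)}$.

Setting $x=3^{n^2/2}$ suggests the tail $\exp\{-1.62\sqrt{\log x}\}$. This calculation is only motivation. A proof must exclude cancellation by the auxiliary states, control the interaction of many runs, and handle traces that never reset.

## 3 Post-Shock Repairs: Latency and Shock Amplification

### 3.1 The Class of Repairs

A *linear repair* has a finite-dimensional state $z_t$ and the form
$$
z_{t+1}=D(\xi_t)z_t+g_t\,u(\xi_t),\qquad \theta_t=Oz_t. \tag{2}
$$
The functions $D,u$ and the matrix $O$ are arbitrary and may be designed with full knowledge of the task. The open-loop response of $\theta_j$ to a unit signal at time zero is
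$$
h_j=OD(\xi_{j-1})\cdots D(\xi_1)u(\xi_0).
$$
The repair has *latency* $m$ if there is $\alpha\ne0$ such that, along every path, $h_j=0$ for $1\le j<m$ and $h_m=\alpha\phi_0$. A *post-shock* repair is one of latency one: it keeps the immediate ETD response and changes only what follows.

ETD has latency one. So does RETD,
$$
\theta_{t+1}=\theta_t+\alpha(g_t-\omega_t)\phi_t,\qquad \omega_{t+1}=\omega_t+\alpha\{g_t-(1+c)\omega_t\},
$$
and so does the whole scalar-feedback family from which Chen et al. select it. *Delayed ETD*, $\theta_{t+1}=\theta_t+\alpha g_{t-m+1}\phi_{t-m+1}$, has latency $m$. More generally, passing $g_t\phi_t$ through a nonzero strictly proper rational scalar filter gives a repair whose latency is the relative degree of the filter.

The homogeneous factors and their products are
$$
M_t=D(\xi_t)-X_tu(\xi_t)\psi_t^\top O,\qquad \Pi(t,r)=M_{t-1}\cdots M_r .
$$
By the subadditive ergodic theorem (Kingman, 1968), the top Lyapunov exponent is
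$$
\lambda=\lim_n n^{-1}\mathbb E\log\|\Pi(n,0)\|=\inf_n n^{-1}\mathbb E\log\|\Pi(n,0)\|,
$$
with stationary expectations.

For the lower bound we also allow nonlinear dynamics. A *Lipschitz repair* has state $z_t=(\theta_t,\omega_t)$, with $\omega_t$ in any normed space, and
$$
\theta_{t+1}=\Psi_t(z_t)+\alpha_tg_t\phi_t,\qquad \omega_{t+1}=\Omega_t(z_t,g_t).
$$
The maps $\Psi_t,\Omega_t$ share a deterministic Lipschitz constant and may depend on $t$ and $\xi_0,\dots,\xi_t$. The stepsizes are deterministic, positive, and bounded, with $\log(1/\alpha_t)=o(t)$. We set $m=1$ for this class, which includes RETD with harmonic stepsizes.

**Assumption 3 (Nondegeneracy at latency $m$).**
(a) Every path $\xi_0,\dots,\xi_m$ of active transitions in $\mathcal C$ has $\psi_m^\top\phi_0\ne0$.
(b) The reward of some active transition $\xi^*$ in $\mathcal C$ is not deterministic.

Each inner product in (a) is a polynomial in $\Phi$ that is nonzero when all rows equal the same nonzero vector. Hence (a) holds for Lebesgue-almost every feature matrix. A two-valued reward in (b) can be made deterministic by splitting an action into two actions with the same ratio. Our examples therefore also lie in the model class of Chen et al.

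We measure the error of the parameter that enters the TD error:
$$
E_t=\max_{0\le i<m}\|\Phi\theta_{t+i}-v_\pi\|_\infty .
$$
For ETD and RETD, this is the prediction error at time $t$.

### 3.2 A Repair Cannot Cancel Consecutive Shocks

**Lemma 1 (Amplification).** *Let Assumptions 1, 2, and 3(a) hold for a linear repair of latency $m$. There is $L\ge1$ with the following property. Consider blocks $k=0,\dots,N$ of $m$ transitions, starting at times $t_k=t_0+km$, with all transitions active and in $\mathcal C$. Suppose $F_{t_k}\ge8L^5$ for $1\le k\le N$. Change one reward in block $0$ by $\Delta$, and keep all other data fixed. Then some TD error in block $N$ changes by at least*
$$
|\Delta|\prod_{k=0}^{N-1}\frac{F_{t_k}}{2L^2}. \tag{3}
$$
*For a Lipschitz repair, the same holds with $L=C\max_{t\le t_N}(1+\alpha_t^{-1})$.*

**Proof.** Let $d_k$ and $G_k$ be the largest absolute changes of $\delta_t$ and $g_t$ in block $k$. Let $Z_k$ be the norm of the change of $z_{t_k}$. Then $Z_0=0$ and $d_0\ge|\Delta|$. We claim that, for a suitable $L$,
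$$
G_k\ge F_{t_k}d_k/L,\qquad Z_{k+1}\le L(Z_k+G_k),\qquad d_{k+1}\ge G_k/L-LZ_k. \tag{4}
$$
The first inequality holds because $\rho_t\ge\rho_{\min}$ and $F_{t+1}\ge\gamma\rho_{\min}F_t$ on active transitions. The second follows by iterating (2).

For the third, iterate (2) from $t_k$ to $t_{k+1}+i$, where $0\le i<m$. By latency, $\theta_{t_{k+1}+i}$ is a linear function of $z_{t_k}$ and of the signals $g_{t_k+j}$ with $j\le i$. The vector of TD-error changes in block $k+1$ is therefore a term of norm at most $CZ_k$, plus a lower triangular matrix applied to the signal changes in block $k$. The diagonal entries of this matrix are $-\alpha\psi_{t_k+m+i}^\top\phi_{t_k+i}\ne0$. Only finitely many such matrices occur, so their inverses are uniformly bounded. This proves (4). For a Lipschitz repair, the matrix is the scalar $-\alpha_t\psi_{t+1}^\top\phi_t$, and the Lipschitz property bounds the other terms.

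We now show by induction that $Z_k\le G_k/(2L^2)$. This is true for $k=0$. If it holds at $k<N$, then (4) gives
$$
d_{k+1}\ge\frac{G_k}{2L},\qquad Z_{k+1}\le2LG_k,\qquad G_{k+1}\ge\frac{F_{t_{k+1}}G_k}{2L^2}\ge4L^3G_k .
$$
The last two inequalities give the claim at $k+1$. The first gives $d_{k+1}\ge F_{t_k}d_k/(2L^2)$, and (3) follows. ∎

### 3.3 Path Stability without Moment Contraction

**Corollary 2 (No moment contraction).** *Let Assumptions 1, 2, and 3(a) hold for a linear repair of latency $m$. There is a reachable state–trace pair from which $\limsup_n\mathbb E\|\Pi(n,0)\|^p=\infty$ for every $p>0$.*

**Proof.** Along the path that reaches the amplifying cycle and follows it forever, the trace grows geometrically. Choose $t_0$ so late that Lemma 1 applies for every $N$. The lemma is algebraic, so we may take $\Delta=1$ even if rewards are deterministic.

The change of $z_{t_N}$ is $\Pi(t_N,t_1)$ applied to a fixed vector, and latency gives $d_N\le CZ_N$. Hence $\|\Pi(t_N,t_1)\|\ge e^{c_0N^2-CN}$ for some $c_0>0$. Starting from $(S_{t_1},F_{t_1})$, the required path has probability at least $e^{-CN}$. ∎

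On these tasks, therefore, the moment bound in the constant-stepsize theorem of Chen et al. fails for every $\alpha>0$ and every $c$. The constants required by its hypotheses do not exist. Negative exponents are nevertheless available at every latency, by a standard averaging argument.

**Proposition 3 (Small stepsizes).** *Under Assumption 1, if $\Phi$ has full column rank, delayed ETD of any latency $m\ge1$ has $\lambda<0$ for all sufficiently small $\alpha>0$.*

**Proof.** Use as the state $\theta_0+\alpha\sum_{j<t}g_j\phi_j$ together with its last $m-1$ increments. Then $M_t=D_0-\alpha B_t$. Here $D_0$ is block diagonal, with an identity block and a nilpotent shift, and $\mathbb E\|B_t\|<\infty$. The leading block of $B_t$ is $X_t\phi_t\psi_t^\top$, whose stationary mean is $A$.

Fix $n\ge m$, so that $D_0^n=\operatorname{diag}(I,0)$. In the spectral norm, $\alpha^{-1}\log\|\Pi(n,0)\|\le\sum_{t<n}\|B_t\|$. As $\alpha\downarrow0$, the left side tends to $-\lambda_{\min}(\operatorname{Sym}\sum_{t<n}X_t\phi_t\psi_t^\top)$. The reverse Fatou lemma gives
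$$
\limsup_{\alpha\downarrow0}\frac{\lambda}{\alpha}\le-\mathbb E\,\lambda_{\min}\Big(\operatorname{Sym}\frac1n\sum_{t<n}X_t\phi_t\psi_t^\top\Big).
$$
By the $L^1$ ergodic theorem, the right side tends to $-\lambda_{\min}(\operatorname{Sym}A)<0$ as $n\to\infty$. ∎

## 4 The Tail of the Prediction Error

The logarithm of the product in (3) is essentially $m^{-1}\sum_tW_t$. We first estimate this area and then transfer the estimates to the error.

### 4.1 The Area under the Log-Trace

The constant $2\sqrt J$ and the profile below are those found by Duffy and Meyn (2014) for the busy period of a queue. We prove the forms needed here, which allow zero ratios and are uniform over starting states and time windows. Assumptions 1 and 2 hold throughout this subsection. Define
$$
w(v)=-\frac{\Lambda(\kappa(1-v))}{\kappa}\ge0\quad(0\le v\le1),\qquad\text{so that}\quad\int_0^1w(v)\,dv=\frac J{\kappa^2}.
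$$

**Lemma 4 (A large excursion).** *Fix $\varepsilon>0$. For all large $n$ and every starting state in $\mathcal C$, the following event has probability at least $e^{-(2J/\kappa+\varepsilon)n}$: the next $n$ transitions are active and in $\mathcal C$, and $\sum_{i<j}\ell_i\ge nw(j/n)-\varepsilon n$ for all $j\le n$.*

**Proof.** Let $v_q>0$ be a right Perron vector of the $\mathcal C$-block of $K_q$. The $q$-tilted chain gives an active transition $(s,a,s')$ in $\mathcal C$ the probability
$$
\mu(a\mid s)P(s'\mid s,a)\{\gamma\rho(s,a)\}^q\,e^{-\Lambda(q)}\,v_q(s')/v_q(s).
$$
This chain is irreducible. Differentiating the Perron root shows that its stationary mean of $\ell_t$ is $\Lambda'(q)$.

Split the $n$ steps into $k$ nearly equal pieces, and use the tilt $q_i=\kappa(1-i/k)$ on piece $i=0,\dots,k-1$. Fix $k$ and let $n\to\infty$. By the ergodic theorem, two limits hold in tilted probability. First, the rescaled partial sums of $\ell_t$ converge uniformly to the piecewise linear function with slopes $\Lambda'(q_i)$. Second, $n^{-1}$ times the log-likelihood ratio of the original law to the tilted law converges to
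$$
-\frac1k\sum_i\{q_i\Lambda'(q_i)-\Lambda(q_i)\},
$$
since the Perron vectors telescope within each piece.

As $k\to\infty$, the first limit tends uniformly to $w$. The second tends to $-\kappa^{-1}\int_0^\kappa(q\Lambda'-\Lambda)\,dq=-2J/\kappa$. Choose $k$ large and change measure back. ∎

**Lemma 5 (Area in a window).** *For $0<J'<J$ and $\beta>0$, there are $H,C<\infty$ such that, for all $r\ge0$, $n\ge1$, and $y\ge\beta n$,*
$$
\mathbb P\Big(\sum_{t=r}^{r+n-1}(W_t-H)^+>y\Big)\le Ce^{-2\sqrt{J'y}}.
$$

**Proof.** Fix $J'<J_1<J_2<J$. Choose $\eta>0$ with $\gamma e^\eta<1$ and $(\kappa+2)\eta\le(J-J_2)/\kappa$.

*Step 1: a linearly decreasing tilt.* Put $q_j=\kappa(n-j)/n$. The map $q\mapsto K_q$ is uniformly continuous on $[0,\kappa]$, and $\|K_q^k\|_\infty$ is bounded away from zero there for fixed $k$. Grouping the factors in blocks of length $k$ gives
$$
\limsup_n\frac1n\log\|K_{q_0}\cdots K_{q_{n-1}}\|_\infty\le\frac1\kappa\int_0^\kappa\frac1k\log\|K_q^k\|_\infty\,dq .
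$$
The right side tends to $-J/\kappa$ as $k\to\infty$, by Gelfand's formula and bounded convergence. Hence $\mathbb E\exp(\sum_{j<n}q_j\ell_j)\le Ce^{-n(J/\kappa-\eta)}$ from every starting state.

*Step 2: the area of a free walk.* Put $Y_n=\sum_{j<n}(n-j)(\ell_j+\eta)$ and $Y=\sup_{n\ge0}Y_n$. Markov's inequality applied to $e^{\kappa Y_n/n}$ gives, for $x\ge0$ and $n\ge1$,
$$
\mathbb P(Y_n>x)\le Ce^{-\eta n}\exp\Big(-\frac{\kappa x}n-\frac{nJ_2}\kappa\Big)\le Ce^{-\eta n}e^{-2\sqrt{J_2x}} .
$$
Summing over $n$ yields $\mathbb P(Y>x)\le Ce^{-2\sqrt{J_2x}}$.

*Step 3: excursions of the trace.* Choose $H_0\ge0$ with $e^{-H_0}\le(e^\eta-1)\gamma\rho_{\min}$, and put $Q_t=(W_t-H_0)^+$. The trace recursion gives
$$
Q_0=0,\qquad Q_{t+1}\le(Q_t+\ell_t+\eta)^+ .
$$
Cut time into excursions at the zeros of $Q$. The sum of $Q_t$ over an excursion is at most the copy of $Y$ started at its first time. Given the past, the excursion is still running $k$ steps later with probability at most $\mathbb E\exp\sum_{j<k}(\ell_j+\eta)=(\gamma e^\eta)^k$.

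For $H\ge H_0$, let $\mathcal A_0$ be the sum of $(W_t-H)^+$ over the excursion containing $r$. Let $\mathcal A_1,\mathcal A_2,\dots$ be the sums over the following excursions. Put $a=2\sqrt{J_1}$. Summing over the age of the excursion containing $r$,
$$
\mathbb P(\mathcal A_0>x)\le\sum_{k\ge0}\min\{Ce^{-2\sqrt{J_2x}},(\gamma e^\eta)^k\}\le C(1+\sqrt x)e^{-2\sqrt{J_2x}}.
$$
Thus $\mathbb Ee^{a\sqrt{\mathcal A_0}}\le C$, uniformly in $r$. Each later $\mathcal A_i$ is at most $Y\mathbf 1\{Y>H-H_0\}$ for its own copy of $Y$. The conditional mean of $\mathcal A_ie^{a\sqrt{\mathcal A_i}}$, given the past at the start of that excursion, is therefore at most a number $\varepsilon_H$ that tends to zero as $H\to\infty$.

*Step 4: summing excursions.* Put $\zeta=a/\sqrt y$. For $x\ge0$, we have $\zeta\min(x,y)\le a\sqrt x$, and hence $e^{\zeta\min(x,y)}\le1+\zeta xe^{a\sqrt x}$. The event in the lemma implies $\sum_{i=0}^n\min(\mathcal A_i,y)\ge y$. By successive conditioning, its probability is at most
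$$
Ce^{-\zeta y}(1+\zeta\varepsilon_H)^n\le C\exp\{-a\sqrt y\,(1-\varepsilon_H/\beta)\}.
$$
Take $H$ large. ∎

### 4.2 The Lower Bound

This bound needs no stability hypothesis.

**Theorem 6 (Lower bound for every repair).** *Let Assumptions 1–3 hold, and fix $\varepsilon>0$.*

*(i) For a linear repair of latency $m$, there are $B,x_0$ such that, for $x\ge x_0$ and $t\ge n_x:=\lceil B\sqrt{\log x}\rceil$,*
$$
\mathbb P(E_t>x\mid\mathcal F_{t-n_x})\ge\exp\{-(2+\varepsilon)\sqrt{mJ\log x}\}.
$$
*The constant $B$ does not depend on $\varepsilon$. In particular, $\mathbb EE_t^p\to\infty$ for every $p>0$.*

*(ii) For a Lipschitz repair, $\mathbb P(\sup_tE_t>x)\ge\exp\{-(2+\varepsilon)\sqrt{J\log x}\}$ for all large $x$.*

**Proof.** Fix $\eta\in(0,1)$, and let $n=Nm$ be large.

*Step 1: raise the trace and collect one noisy reward.* From the current state, prescribe a path of exactly $\lfloor\eta n\rfloor$ steps. It reaches the amplifying cycle in boundedly many steps and goes around it repeatedly. It then takes a bounded active path in $\mathcal C$ whose last transition is $\xi^*$. Aperiodicity of the behavior chain lets us match the length exactly by adjusting the first part.

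This path has probability at least $e^{-C_1\eta n}$. At its end time $t_1$, we have $W_{t_1}\ge c_1\eta n$ once $n$ is large. The constants $c_1,C_1>0$ do not depend on $\eta$ or on the past. Let block $0$ consist of the last $m$ transitions of this path.

*Step 2: follow the profile.* Apply Lemma 4 to the next $n$ transitions, with tolerance $\min(\eta,c_1\eta/2)$. These transitions form blocks $1,\dots,N$. Since $W_{j+1}\ge W_j+\ell_j$,
$$
W_{t_k}\ge\frac{c_1\eta n}2+n\,w\Big(\frac{k-1}N\Big),\qquad1\le k\le N.
$$
Lemma 1 applies for large $n$. The logarithm of the product in (3) is at least
$$
n\sum_{k=1}^{N-1}w\Big(\frac{k-1}N\Big)-N\log(2L^2)=(1+o(1))\frac{Jn^2}{m\kappa^2}. \tag{5}
$$

*Step 3: exclude cancellation.* Choose $R_-<R_+$ such that the reward of $\xi^*$ falls in each of $(-\infty,R_-]$ and $[R_+,\infty)$ with probability at least $p_*>0$. Condition on the past, the transitions, and all rewards except the one at the end of Step 1.

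Take one value of that reward from each half-line. Since $|\psi^\top\theta|\le2\|\Phi\theta\|_\infty$, the two resulting values of $E_{t_N}$ sum to at least $(R_+-R_-)/2$ times the product in (3). This holds for every such pair. Hence, throughout at least one half-line, $E_{t_N}$ is at least $(R_+-R_-)/4$ times that product.

*Step 4: choose the length.* Let $n$ be the least multiple of $m$ above $(1+\eta)\kappa\sqrt{m\log x/J}$. For large $x$, Steps 1–3 give $E_{t_N}>x$ with conditional probability at least
$$
p_*e^{-(2J/\kappa+\eta+C_1\eta)n}\ge\exp\{-(2+C\eta)\sqrt{mJ\log x}\}.
$$
Take $\eta$ small, and place the construction so that $t_N=t$. It starts at most $2n$ steps before $t$, which proves the bound in (i). The moment statement follows from $\liminf_t\mathbb EE_t^p\ge x^p\exp\{-(2+\varepsilon)\sqrt{mJ\log x}\}$ on letting $x\to\infty$.

For (ii), start the construction at time zero. Then $L=e^{o(n)}$, so the hypothesis of Lemma 1 and the estimate (5) still hold. ∎

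### 4.3 The Matching Upper Bound

**Theorem 7 (Exact tail exponent).** *Let Assumptions 1 and 2 hold, and let a linear repair of latency $m$ have $\lambda<0$. For every $\varepsilon>0$ and all large $x$,*
$$
\sup_t\mathbb P(E_t>x)\le\exp\{-(2-\varepsilon)\sqrt{mJ\log x}\}.
$$
*If Assumption 3 also holds, then as $x\to\infty$, uniformly over $t\ge n_x$,*
$$
\boxed{\ \mathbb P(E_t>x)=\exp\{-(2+o(1))\sqrt{mJ\log x}\}.\ } \tag{6}
$$

**Proof.** By Theorem 6, only the upper bound is needed. Fix $J'\in(0,J)$ and $\eta\in(0,1)$.

*Step 1: latency permits one trace factor per $m$ steps.* Expand $\Pi(j+m,j)$ as a polynomial in $X_j,\dots,X_{j+m-1}$. A term containing two of these variables contains a response $h_i$ with $i<m$, so it vanishes. Thus $\|\Pi(j+m,j)\|\le C\max_{j\le i<j+m}F_i$. Since $W_{i+1}\le W_i+C$,
$$
\log\|\Pi(j+m,j)\|\le C+\frac1m\sum_{i=j-m+1}^{j}W_i . \tag{7}
$$

*Step 2: separate a bounded contracting part.* Since $\lambda<0$, monotone convergence gives a multiple $N$ of $m$ and numbers $B_0,\beta>0$ such that
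$$
\Xi_j=\max\{\log\|\Pi(j+N,j)\|,-B_0\}
$$
has stationary mean below $-4\beta N$. Take $H$ from Lemma 5 for $J'$ and $\beta/2$. By (7), there is $B_1>0$ with
$$
\Xi_j\le\min(\Xi_j,B_1)+\frac1m\sum_{i=j-m+1}^{j+N-m}(W_i-H)^+ .
$$

For $k\ge m$, regard $\Xi_j$ as a function of $F_{j-k}$ and the window $\xi_{j-k},\dots,\xi_{j+N-1}$. Put $H'=H+(B_0+B_1)/\eta$. Let $\widehat\Xi_j$ be the supremum of $\min(\Xi_j,B_1)$ over $F_{j-k}\in[1,e^{H'}]$. This is a bounded function of the window alone. Considering the cases $W_{j-k}\le H'$ and $W_{j-k}>H'$ gives
$$
\min(\Xi_j,B_1)\le\widehat\Xi_j+\eta(W_{j-k}-H)^+ .
$$
In stationarity, $\prod_{i=1}^k\gamma\rho_{j-i}\to0$ almost surely, and $\Xi_j$ is continuous in $F_j$. Hence $\widehat\Xi_j\to\min(\Xi_j,B_1)$ as $k\to\infty$. By bounded convergence, we can fix $k$ so that $\widehat\Xi_j$ has stationary mean below $-4\beta N$.

*Step 3: bound every product.* Let $0\le r\le t$ and $n=t-r$, and set $F_{-1}=1$. In $[r,t)$, leave aside the first $\min(k,n)$ steps, and divide the rest into blocks of length $N$ and a remainder. Step 2 gives
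$$
\log\{F_{r-1}\|\Pi(t,r)\|\}\le\sum_{\text{blocks}}\widehat\Xi_j+\Big(\frac1m+\eta\Big)\sum_{i=r}^{t-1}(W_i-H)^++\sum_{i\in\mathcal R}(C+W_i), \tag{8}
$$
where $\mathcal R$ is a deterministic set of at most $k+N+1$ times. Let $y\ge1$. We bound the three terms in turn.

The windows sampled every $N$ steps form an irreducible finite Markov chain. For such a chain, an empirical average exceeds its stationary mean by a fixed amount with exponentially small probability, uniformly in the initial state (Dembo and Zeitouni, 1998, Section 3.1). Moreover, the first term in (8) can exceed $\eta y-3\beta n$ only if $(B_1+3\beta)n\ge\eta y$. It therefore does so with probability at most $Ce^{-c_2(n+y)}$, for some $c_2>0$.

By Lemma 5, the second term exceeds $y+\beta n$ with probability at most
$$
C\exp\Big\{-2\sqrt{J'(y+\beta n)/(m^{-1}+\eta)}\Big\}.
$$

Since $\mathbb Ee^{W_i}\le(1-\gamma)^{-1}$, the third term exceeds $\eta y+\beta n$ with probability at most $Ce^{-c_3(n+y)}$, for some $c_3>0$.

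Outside these three events, $F_{r-1}\|\Pi(t,r)\|\le e^{(1+2\eta)y-\beta n}$.

*Step 4: sum the affine recursion.* We have
$$
z_t=\Pi(t,0)z_0+\sum_{r=1}^t\Pi(t,r)\,u(\xi_{r-1})X_{r-1}R_r .
$$
A union bound over $r$ gives $\|z_t\|\le Ce^{(1+2\eta)y}$, except on an event of probability at most
$$
C(1+\sqrt y)\exp\Big\{-2\sqrt{J'y/(m^{-1}+\eta)}\Big\}.
$$
The constants do not depend on $t$. Apply this at $t,\dots,t+m-1$, and take $\eta$ small and $J'$ close to $J$. ∎

Any weak limit of the laws of $E_t$ inherits the exponent in (6). The design of a stable repair can affect how large $x$ must be before (6) is accurate. It affects the exponent only through the latency.

### 4.4 Largest Errors and Iterate Averaging

**Corollary 8 (Almost-sure growth).** *Let Assumptions 1–3 hold for a linear repair of latency $m$ with $\lambda<0$. Put $\bar\theta_T=T^{-1}\sum_{t<T}\theta_t$. Almost surely,*
$$
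\lim_{T\to\infty}\frac{\log\max_{t\le T}E_t}{(\log T)^2}
=\limsup_{T\to\infty}\frac{\log\|\Phi\bar\theta_T-v_\pi\|_\infty}{(\log T)^2}
=\frac1{4mJ}.
$$

**Proof.** For $a>0$, put $x_T=e^{a(\log T)^2}$. Then $e^{-2\sqrt{mJ\log x_T}}=T^{-2\sqrt{mJa}}$. If $a>1/(4mJ)$, Theorem 7 makes $\mathbb P(E_T>x_T)$ summable. Borel–Cantelli gives the upper bound for both limits.

If $a<1/(4mJ)$, choose times in $[n_{x_T},T]$ spaced $n_{x_T}+m$ apart. There are at least $T/(C\log T)$ of them. By Theorem 6, each has $E_t>x_T$ with probability at least $T^{-1+\eta}$ given the earlier outcomes, for some $\eta>0$. All fail with probability at most $\exp\{-T^\eta/(C\log T)\}$, which is summable. This proves the first limit.

Finally, $\theta_T=(T+1)\bar\theta_{T+1}-T\bar\theta_T$. One of these two averages therefore has error at least $1/(2T+1)$ times that of $\theta_T$. This factor does not affect the limit superior. ∎

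## 5 Gated ETD: Moment Stability below the Trace Index

A fixed latency fails because one long excursion contains many rounds of feedback. We can prevent this by letting the latency last for the whole excursion. Given a gate $\bar F\ge1$ and $\tilde\theta_0=\theta_0$, define
$$
\tilde\theta_{t+1}=\tilde\theta_t+\alpha g_t\phi_t,\qquad
\theta_{t+1}=\begin{cases}\tilde\theta_{t+1},&F_{t+1}\le\bar F,\\ \theta_t,&F_{t+1}>\bar F.\end{cases}
$$
The signal $g_t$ is evaluated at $\theta_t$. The trace and ratios are unchanged, no increment is clipped or discarded, and the cost is one extra vector.

**Theorem 9 (Constant-stepsize gated ETD).** *Let Assumption 1 hold and let $\Phi$ have full column rank. Let $p>1$ satisfy $\Lambda(p)<0$; under Assumption 2 this means $p<\kappa$. There is $F_*$ such that, for each $\bar F\ge F_*$, there are $\alpha_0,c_0,C>0$ for which the following hold whenever $0<\alpha\le\alpha_0$.*

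*(i) Two runs on the same data satisfy $\mathbb E\|\theta_t-\theta_t'\|^p\le C\alpha^{-1}e^{-c_0\alpha t}\|\theta_0-\theta_0'\|^p$.*

*(ii) $\sup_t\mathbb E(\|\theta_t\|^p+\|\tilde\theta_t\|^p)<\infty$.*

*(iii) $\limsup_TT^{-1}\sum_{t<T}\mathbb E\|\theta_t-\theta_E\|^p\le C\alpha^{\min(p-1,\,p/2)}$.*

By Jensen's inequality, corresponding bounds hold for lower orders, and (iii) also bounds $\limsup_T\mathbb E\|\bar\theta_T-\theta_E\|^p$.

**Proof.** Norms are Euclidean, and constants do not depend on $\alpha$.

*Step 1: holding periods are short.* Choose $q>p$ with $\Lambda(q)<0$, and choose $a\in(e^{\Lambda(q)},1)$. The vector $v=\sum_{j\ge0}a^{-j}K_q^j\mathbf 1$ satisfies $v\ge\mathbf 1$ and $K_qv\le av$. Put $V_t=v(S_t)F_t^q$. Since $(1+x)^q\le(1+\eta)x^q+C_\eta$ for every $\eta>0$, there are $a_1<1$ and $F_*\ge1$ such that
$$
\mathbb E[V_{t+1}\mid\mathcal F_t]\le a_1V_t\qquad\text{whenever }F_t>F_*.
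$$

Let $0=\tau_0<\tau_1<\cdots$ be the times at which $F_t\le\bar F$. Write $\mathbb E_n$ for expectation given $\mathcal F_{\tau_n}$, and put
$$
T_n=\tau_{n+1}-\tau_n,\qquad\Gamma_n=\sum_{\tau_n\le t<\tau_{n+1}}F_t\ \ge T_n.
$$
The drift inequality gives $\mathbb E_n[F_{\tau_n+j}^q;T_n>j]\le Ca_1^j$. Hence $T_n$ has a uniform geometric tail, and Minkowski's inequality gives $\mathbb E_n\Gamma_n^q\le C$. By Hölder's inequality, for some $c_1>0$,
$$
\mathbb E_n[e^{c_1T_n}\Gamma_n^p]\le C. \tag{9}
$$

*Step 2: remove the Markovian bias.* Define the random affine map
$$
\mathcal N_t(e)=X_t\{R_{t+1}-\psi_t^\top(\theta_E+e)\}\phi_t+Ae .
$$
Start from a pair $(s,F)$, and put $f_t(s')=\mathbb E[F_t;S_t=s']$. Then $f_{t+1}=\operatorname{law}(S_{t+1})+\gamma P_\pi^\top f_t$, so $\|f_t-f\|\le CFa_2^t$ for some $a_2<1$. Moreover,
$$
\mathbb E\mathcal N_t(e)=\Phi^\top\operatorname{diag}(f_t-f)\{r_\pi-(I-\gamma P_\pi)\Phi(\theta_E+e)\}.
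$$
Thus $\widehat{\mathcal N}(s,F;e)=\sum_{t\ge0}\mathbb E\mathcal N_t(e)$ is affine in $e$, with coefficients bounded by $CF$. For fixed $e$, the process $\sum_{j<t}\mathcal N_j(e)+\widehat{\mathcal N}(S_t,F_t;e)$ is a martingale.

Write $\widehat{\mathcal N}_n=\widehat{\mathcal N}(S_{\tau_n},F_{\tau_n};\cdot)$. Its coefficients are bounded, because $F_{\tau_n}\le\bar F$. Optional stopping, dominated by $C(1+\|e\|)\Gamma_n$, gives
$$
\mathbb E_n\sum_{\tau_n\le t<\tau_{n+1}}\mathcal N_t(e)=\widehat{\mathcal N}_n(e)-\mathbb E_n\widehat{\mathcal N}_{n+1}(e). \tag{10}
$$

Let $e_n=\theta_{\tau_n}-\theta_E$. The parameter is constant during a holding period, so
$$
e_{n+1}=e_n-\alpha T_nAe_n+\alpha\sum_{\tau_n\le t<\tau_{n+1}}\mathcal N_t(e_n),
$$
and (10) applies at the $\mathcal F_{\tau_n}$-measurable point $e_n$. Put $x_n=e_n+\alpha\widehat{\mathcal N}_n(e_n)$ and $\Delta_n=x_{n+1}-x_n$. Then
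$$
\Delta_n=e_{n+1}-e_n+\alpha\{\widehat{\mathcal N}_{n+1}(e_n)-\widehat{\mathcal N}_n(e_n)\}+O(\alpha\|e_{n+1}-e_n\|).
$$
For small $\alpha$, and with $\chi=1$, it follows that
$$
\begin{gathered}
\|x_n-e_n\|\le C\alpha(\chi+\|x_n\|),\qquad\|\Delta_n\|\le C\alpha\Gamma_n(\chi+\|x_n\|),\\
\|\mathbb E_n\Delta_n+\alpha(\mathbb E_nT_n)Ax_n\|\le C\alpha^2(\chi+\|x_n\|).
\end{gathered} \tag{11}
$$
The difference of two runs obeys the same equations with all constant terms deleted. It therefore satisfies (11) with $\chi=0$.

*Step 3: a drift inequality.* For $1<p\le2$,
$$
\|x+\Delta\|^p\le\|x\|^p+p\|x\|^{p-2}x^\top\Delta+C\|\Delta\|^p.
$$
For $p>2$, the same holds with the additional term $C\|x\|^{p-2}\|\Delta\|^2$. Put $U_n=\|x_n\|^p$ and $\nu=\min(p,1+p/2)$.

Use (9), (11), $T_n\ge1$, and $\operatorname{Sym}(A)\succ0$. The main term is at most $-p\alpha\lambda_{\min}(\operatorname{Sym}A)U_n$. The other terms are bounded by constant multiples of $\alpha^{\min(p,2)}U_n$, $\chi\alpha^p$, $\chi\alpha^2\|x_n\|^{p-1}$ and, when $p>2$, $\chi\alpha^2\|x_n\|^{p-2}$. Young's inequality then gives, for small $\alpha$ and some $c_2>0$,
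$$
\mathbb E_nU_{n+1}\le(1-2c_2\alpha)U_n+C\chi\alpha^\nu .
$$

Also $U_{n+1}\le C\Gamma_n^p(U_n+\chi\alpha^p)$. By (9), for $0\le\sigma\le c_1/2$,
$$
\mathbb E_n[(e^{\sigma T_n}-1)U_{n+1}]\le C\sigma(U_n+\chi\alpha^p).
$$
Hence there is $c_0>0$ with $c_0\alpha\le c_1/2$ such that, for $0\le\sigma\le c_0\alpha$,
$$
\mathbb E_n[e^{\sigma T_n}U_{n+1}]\le(1-c_2\alpha)U_n+C\chi\alpha^\nu. \tag{12}
$$

*Step 4: return to deterministic times.* Multiply (12) by $e^{\sigma\tau_n}\mathbf 1\{\tau_n\le t\}$, take expectations, and sum over $n$. Since the $\tau_n$ are distinct integers,
$$
c_2\alpha\sum_n\mathbb E[e^{\sigma\tau_n}U_n;\tau_n\le t]\le\mathbb EU_0+C\chi\alpha^\nu\sum_{j=0}^te^{\sigma j}. \tag{13}
$$
On $\{\tau_n\le t<\tau_{n+1}\}$, the $p$th powers of the errors of $\theta_t$ and $\tilde\theta_t$ are at most $C\Gamma_n^p(U_n+\chi\alpha^p)$. When $\chi=0$, "error" means the difference between the two runs. By (9), $\mathbb E_n[\Gamma_n^p;T_n>j]\le Ce^{-c_1j}$. The $p$th moments at time $t$ are therefore at most
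$$
C\sum_n\mathbb E[e^{-c_0\alpha(t-\tau_n)}U_n;\tau_n\le t]+C\chi\alpha^p
\le C\alpha^{-1}e^{-c_0\alpha t}\,\mathbb EU_0+C\chi\alpha^{\nu-2},
$$
where we used (13) with $\sigma=c_0\alpha$. This proves (i) and (ii).

Finally, $\mathbb E_nT_n\le C$ gives
$$
\sum_{j\le t}\mathbb E\|\theta_j-\theta_E\|^p\le C\sum_n\mathbb E[U_n+\alpha^p;\tau_n\le t].
$$
Now (13) with $\sigma=0$ proves (iii). ∎

No rule for releasing the stored sum can extend (ii) to $p=\kappa$.

**Proposition 10 (The order $\kappa$ is unattainable).** *Let Assumptions 1–3 hold for some $m$. If $\theta_t$ is any adapted sequence, $\alpha>0$, and $\tilde\theta_{t+1}=\tilde\theta_t+\alpha g_t\phi_t$, then $\sup_t\mathbb E\|\tilde\theta_t\|^\kappa=\infty$.*

**Proof.** Let $s^*$ be the initial state of $\xi^*$, and put $k_t(s)=\mathbb E[F_t^\kappa;S_t=s]$. Assumption 3(a) implies $\phi(s^*)\ne0$. By Assumption 3(b), $\mathbb E[|\delta_t|^\kappa\mid\mathcal F_t,\xi_t=\xi^*]$ is bounded away from zero. Thus $\mathbb E\|\tilde\theta_{t+1}-\tilde\theta_t\|^\kappa\ge k_t(s^*)/C$.

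Since $(1+x)^\kappa\ge1+x^\kappa$, we have $k_{t+1}\ge\operatorname{law}(S_{t+1})+K_\kappa^\top k_t$ entrywise. Pair this inequality with the Perron vector $v_\kappa$ on $\mathcal C$, whose eigenvalue is one. It shows that $\sum_{s\in\mathcal C}k_t(s)v_\kappa(s)$ grows at least linearly. The same inequality and the irreducibility of $\mathcal C$ then give $\sup_tk_t(s^*)=\infty$. ∎

## 6 The Two Certified Counterexamples

Chen et al. (2026) certify $\lambda\le-7\times10^{-4}$ for RETD on their two-state task at $(\alpha,c)=(0.1,4)$. On Baird's counterexample with $\gamma=0.99$, they certify $\lambda\le-10^{-4}$ at $(\alpha,c)=(0.01,0.5)$, after removing the prediction-null direction. A zero ratio resets the trace at an almost surely finite time, so these bounds also apply to the stationary exponent.

In both tasks, $\mathcal C$ is a single state $s$ with one active self-loop. Assumption 3(a) reads $(1-\gamma)\|\phi(s)\|^2\ne0$, and it holds at every latency. If the loop has ratio $\bar\rho$, its behavior probability is $1/\bar\rho$, and
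$$
\Lambda(q)=q\log(\gamma\bar\rho)-\log\bar\rho,\qquad\kappa=\frac{\log\bar\rho}{\log(\gamma\bar\rho)},\qquad J=\frac{(\log\bar\rho)^2}{2\log(\gamma\bar\rho)}.
$$

| Task | $\bar\rho$ | $\gamma$ | $\kappa$ | Tail constant $2\sqrt J$ | Growth constant $1/(4J)$ |
|---|---|---|---|---|---|
| Two-state | $10/3$ | $0.9$ | $1.096$ | $1.624$ | $0.379$ |
| Baird | $7$ | $0.99$ | $1.005$ | $1.978$ | $0.256$ |

*Table 1: Exponents of the two tasks, rounded from the exact formulas.*

Corollary 2 applies to both tasks as they stand. Now replace the zero reward on the self-loop by $\pm\epsilon$ with equal probabilities, for any $\epsilon>0$. This changes neither $v_\pi=0$ nor any matrix in the certificates, so Theorem 7 and Corollary 8 apply. On Baird's task, certified RETD forgets its initial condition exponentially fast. Yet its largest error up to time $T$ is $T^{(1/(4J)+o(1))\log T}$, with $1/(4J)\approx0.256$, and its Polyak average is almost surely unbounded.

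## 7 Related Work

*Stability of emphatic methods.* The closest work is Chen et al. (2026), from which we take RETD, the idea of post-shock repair, and both certificates. They note that the logarithm of a cycle product grows quadratically with the run length, and they use this to obtain logarithmic moments. Our results do not contradict their conditional theorem. They show that its conclusion cannot be extended to the tasks studied here. Yu (2016) treats constant stepsizes for constrained ETD. Truncated and periodically restarted traces (Zhang and Whiteson, 2022; Guan et al., 2022) change the emphatic signal. These methods lie outside our class of repairs.

*Tails in stochastic approximation.* With bounded coefficients and a constant stepsize, sufficiently high moments can be infinite (Srikant and Ying, 2019; Durmus et al., 2021b). Multiplicative noise produces power laws in stochastic gradient descent (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021), and Li et al. (2026) obtain exact tail laws for independent infinite-variance gradients. Agrawal et al. (2026) classify tails under diminishing stepsizes and bounded multiplicative Markovian noise. The tail in (6) is heavier than every power law, although the coefficients have a finite mean. The cause is that large values of the trace occur consecutively.

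*Areas under random walks.* Duffy and Meyn (2014) identified the constant $2\sqrt{-\int\Lambda}$ and the most likely path for the area of a busy period. Lemma 4 and the first two steps of Lemma 5 adapt their result. The truncation in the last step of Lemma 5 is classical (Nagaev, 1979). Our contribution is to show that this area, divided by the latency, governs the matrix recursion from both sides, with no stability hypothesis beyond $\lambda<0$.

*Other tools.* Lemma 1 uses an invariant-cone argument, and Proposition 3 uses averaging of the kind found in Solo and Kong (1995). Updating a parameter only at regeneration times appears in Marbach and Tsitsiklis (2001); gated ETD applies that idea to returns of the trace to a bounded set. The correction in Step 2 of Theorem 9 is the Poisson-equation method of Benveniste et al. (1990).

## 8 Conclusion and Future Work

Under Assumptions 1–3, all linear repairs with a negative Lyapunov exponent and the same latency have the same tail exponent. Neither tuning RETD nor adding auxiliary states improves it, and no fixed latency gives a bounded moment or a bounded average. Holding the parameter fixed during large excursions recovers every moment below the trace index, for full-rank features, a high enough gate, and a small enough stepsize.

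The results have three main limitations. They are asymptotic, and we do not estimate the error level at which (6) becomes accurate. The stepsize threshold for gated ETD is not quantified, so we do not claim stability at the stepsizes used by Chen et al. Finally, the lower bound does not cover features that violate Assumption 3(a), as one-hot features can. Finding the exponent for such features, for several cyclic classes, and for ETD($\lambda$) is left for future work.
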